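# When Does the Zig-Zag Process Beat Independent Sampling for Every Observable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bierkens and Duncan found that, for moments of a one-dimensional Gaussian distribution, one switch of the Zig-Zag process is worth more than one independent sample. We ask whether this advantage can hold for all observables at once, and whether it survives in higher dimension, where an independent sample is compared with one switch per coordinate. For the standard Gaussian distribution we prove that it does, in every dimension and for every square integrable observable. For a general product target we show that the worst-case efficiency is the same in all dimensions $d\ge2$. It can be very different in dimension one: the product of the two efficiencies is at most $\pi^2/2$, and this constant is optimal. As a consequence the canonical switching rates, which are optimal in dimension one, can be worse than other rates by an arbitrarily large factor in dimension two, even for log-concave product targets.

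## 1. Introduction

The output of a Markov chain Monte Carlo method is usually valued by the number of independent samples that would give the same variance. One expects this effective sample size to be smaller than the number of steps taken, but negative correlations can reverse the inequality, as Peskun noted for finite chains [16]. Such gains tend to be fragile. A sampler that is antithetic for $x_1$ and for $x_2$ will typically be positively correlated for $x_1x_2$.

The Zig-Zag process [7, 5] is a continuous time sampler in which every coordinate moves at unit speed and changes direction at random times. Bierkens and Duncan [4] computed its asymptotic variance in dimension one and used it to define an effective sample size per switch. For the first six moments of a Gaussian distribution they obtained values between $1.17$ and $1.58$. It is then natural to ask whether the Zig-Zag process is better than independent sampling, or only better for well chosen observables.

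As far as we know this question has not been studied, and the available results do not decide it. The multivariate central limit theorem of [8] comes without an explicit variance, and the recent survey [3] gives an explicit formula only in dimension one. The results of [6, 19] concern particular observables. The spectrum of the one-dimensional generator is described in [9], but the generator is not normal, so its spectrum does not bound the variance. Hypocoercivity gives estimates for all square integrable observables [1, 14, 11]. These estimates require a positive refreshment rate, and they are aimed at orders of magnitude, whereas a comparison with independent sampling depends on the numerical constant.

We consider product targets $\rho^{\otimes d}$ on $\mathbb R^d$. We call $d$ switches a *sweep*. With direct simulation of the switching times, a sweep uses $d$ scalar random variables, as does an independent draw from the target. Let $\mathcal E_d$ be the effective sample size per sweep, minimised over all square integrable observables. As in [4], we count switches only, and not the cost of integrating the observable along the path. There are three main results.

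* For every product target, $\mathcal E_d=\mathcal E_2$ for all $d\ge2$ (Theorem 1).
* For the standard Gaussian target and the canonical rates, $\mathcal E_d>1$ for all $d$ (Theorem 2).
* For every product target and $d\ge 2$ we have $\mathcal E_1\,\mathcal E_d\le\pi^2/2$, and the constant is optimal (Theorem 3).

Although $\mathcal E_1$ can be arbitrarily large, the last result shows that a large gain in dimension one is always paid for by a loss on functions of two coordinates. The Gaussian gain is small enough to escape this.

Several ingredients come from elsewhere. The Cauchy–Schwarz step in the proof of Theorem 1 is a form of Haagerup's inequality for sums of tensor products [12, 17]. A related phenomenon was found by Skeel and Hartmann [18] for underdamped Langevin dynamics with a quadratic potential, where the worst observable is a polynomial of degree at most two. Our Lyapunov functional combines the multiplier method for damped wave equations [13] with a modified energy of the kind used in [10]. The treatment of weighted Hardy inequalities follows [15].

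Section 2 defines the process and its worst-case efficiency. Section 3 contains the reduction to two coordinates and a criterion for bounding the resulting constant. Section 4 treats the Gaussian distribution. Section 5 proves the trade-off between dimensions and gives examples. Technical proofs are collected in Appendix A, and the polynomial inequalities needed in Section 4 are verified in Appendix B.

### 1.1 Notation

The target density is $\rho$, and $\pi$ always denotes the number. All Hilbert spaces are real. We write $\rho(f)=\int f\rho\,dx$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\rho)$ and its tensor powers. Let
$$\mathcal H=\{g\in L^2(\rho):\rho(g)=0\},$$
and let $\mathcal C$ be the dense subspace of $\mathcal H$ consisting of $C^1$ functions with compact support. A prime denotes a derivative in space and a dot a derivative in time. Finally $a^+=\max(a,0)$ and $a^-=\max(-a,0)$.

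## 2. The Zig-Zag process and its worst-case efficiency

The following assumption is in force throughout.

**Assumption 1.** $\rho=e^{-U}$ is a probability density on $\mathbb R$ with $U\in C^1(\mathbb R)$, the function $\gamma:\mathbb R\to[0,\infty)$ is continuous, and $r:=|U'|+2\gamma$ satisfies $\bar r:=\rho(r)<\infty$.

The one-dimensional Zig-Zag process $(X_t,\Theta_t)$ on $\mathbb R\times\{-1,1\}$ has generator
$$LF(x,\theta)=\theta\,\partial_xF(x,\theta)+\big((\theta U'(x))^++\gamma(x)\big)\big(F(x,-\theta)-F(x,\theta)\big).$$
The rates are called *canonical* if $\gamma=0$. We always start the process from its invariant distribution $\mu=\rho\otimes\mathrm{Unif}\{-1,1\}$. It then makes $N_S=\bar r/2$ switches per unit time on average.

We use the following facts from [9, Lemma 9 and Theorem 1]. The transition semigroup $(P_t)$ is a strongly continuous contraction semigroup on $L^2(\mu)$. Its generator is $L$, with domain $\{F\in L^2(\mu)\cap W^{1,2}_{\rm loc}:LF\in L^2(\mu)\}$. Its adjoint is $QP_tQ$, where $QF(x,\theta)=F(x,-\theta)$. Consequently
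$$\langle h,C(t)g\rangle:=\mathbb E[h(X_0)g(X_t)]$$
defines self-adjoint contractions $C(t)$ on $\mathcal H$.

Let $\partial^*w=U'w-w'$ be the formal adjoint of the derivative in $L^2(\rho)$. Following [4], for $g\in\mathcal H$ put
$$\psi_g(x)=\frac1{\rho(x)}\int_x^\infty g\rho\,dy,\qquad\text{so that}\qquad\partial^*\psi_g=g .$$
For $g\in\mathcal C$ write $P_tg=u_t+\theta w_t$ and $\psi_t=\psi_{u_t}$. Then $u_t=C(t)g$, $w_0=0$, and
$$\dot u=-\partial^*w,\qquad\dot w=u'-rw,\qquad\dot\psi=-w,\qquad\|u_t\|^2+\|w_t\|^2\le\|g\|^2.\tag{1}$$
The process has unit speed, so $u_t,w_t,\psi_t$ are $W^{1,2}$ functions with compact support, locally uniformly in $t$. This justifies the integrations by parts below.

The Zig-Zag process for $\rho^{\otimes d}$ consists of $d$ independent copies of the one-dimensional process, and we again write $X_t$ for its position. For $f\in L^2(\rho^{\otimes d})$ let
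$$\sigma_f^2=\limsup_{T\to\infty}\frac1T\operatorname{Var}\int_0^Tf(X_t)\,dt .\tag{2}$$
A run of length $T$ has effective sample size $T\operatorname{Var}(f)/\sigma_f^2$ and makes $TN_S$ sweeps on average. We therefore define
$$\mathcal E_d=\inf_f\frac{\operatorname{Var}(f)}{N_S\,\sigma_f^2},$$
where the infimum is over non-constant $f\in L^2(\rho^{\otimes d})$. For $d=1$ the ratio is the quantity $ESS/N(T)$ of [4, Section 5]. Independent sampling corresponds to the value $1$.

Define
$$\kappa_0=\sup_{g\in\mathcal H,\ \|g\|=1}\rho(\psi_g^2),\qquad\kappa_1=\sup_{g\in\mathcal H,\ \|g\|=1}\rho(r\psi_g^2).$$
Convergence of $g$ in $\mathcal H$ implies pointwise convergence of $\psi_g$. By Fatou's lemma, both suprema may therefore be taken over $\mathcal C$. The next result extends the variance formula of [4] to all of $\mathcal H$.

**Proposition 1.** *We have $\sup\{\sigma_g^2:g\in\mathcal H,\ \|g\|=1\}=2\kappa_1$, so that $\mathcal E_1=1/(\bar r\kappa_1)$. If $\kappa_1<\infty$, then $\kappa_0<\infty$, and for every $g\in\mathcal H$ the limit in (2) exists and equals $2\rho(r\psi_g^2)$.*

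The proof is given in Appendix A.1.

## 3. Worst-case observables for product targets

### 3.1 Reduction to two coordinates

Call $f\in\mathcal H\otimes\mathcal H$ a *positive unit tensor* if $f=\sum_ia_i\,h_i\otimes h_i$ with $(h_i)$ orthonormal, $a_i\ge0$ and $\sum a_i^2=1$. Such an observable is never negatively correlated with its past, since
$$\langle f,C(t)^{\otimes2}f\rangle=\sum_{i,k}a_ia_k\langle h_i,C(t)h_k\rangle^2\ge0 .\tag{3}$$
Define
$$\kappa_2=\sup\Big\{\int_0^\infty\langle f,C(t)^{\otimes2}f\rangle\,dt:\ f\text{ a positive unit tensor}\Big\}.$$
This constant controls interactions of every order.

**Lemma 1.** *For all $j\ge2$ and $f\in\mathcal H^{\otimes j}$,*
$$\int_0^\infty|\langle f,C(t)^{\otimes j}f\rangle|\,dt\le\kappa_2\|f\|^2 .$$

*Proof.* Fix $T<\infty$. Let $\beta$ be the supremum of $\int_0^T|\langle f,C(t)^{\otimes j}f\rangle|\,dt$ over all $j\ge2$ and all unit vectors $f\in\mathcal H^{\otimes j}$. Then $\beta\le T$.

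Take such an $f$, with Schmidt decomposition $f=\sum a_i\,h_i\otimes\tilde h_i$. Here $a_i\ge0$, and $(h_i)$ and $(\tilde h_i)$ are orthonormal in $\mathcal H$ and $\mathcal H^{\otimes(j-1)}$ respectively. Put
$$f_1=\sum a_i\,h_i\otimes h_i,\qquad f_2=\sum a_i\,\tilde h_i\otimes\tilde h_i .$$
Then $f_1$ is a positive unit tensor, and $f_2$ is a unit vector in $\mathcal H^{\otimes(2j-2)}$. Writing $C=C(t)$, the Cauchy–Schwarz inequality gives
$$|\langle f,C^{\otimes j}f\rangle|=\Big|\sum_{i,k}a_ia_k\langle h_i,Ch_k\rangle\langle\tilde h_i,C^{\otimes(j-1)}\tilde h_k\rangle\Big|\le\langle f_1,C^{\otimes2}f_1\rangle^{1/2}\langle f_2,C^{\otimes(2j-2)}f_2\rangle^{1/2}.$$
Integrate over $[0,T]$ and apply Cauchy–Schwarz again. Since $2j-2\ge2$, we obtain $\beta\le(\kappa_2\beta)^{1/2}$. As $\beta$ is finite, $\beta\le\kappa_2$. Now let $T\to\infty$. ∎

**Theorem 1 (Two coordinates suffice).** *For every $d\ge2$,*
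$$\mathcal E_d=\mathcal E_2=\frac1{\bar r\,\max(\kappa_1,\kappa_2)} .$$
*If this number is positive, the limit in (2) exists for every $f\in L^2(\rho^{\otimes d})$.*

*Proof.* Use the Hoeffding decomposition $f-\mathbb Ef(X_0)=\sum_Jf_J$. The sum is over non-empty $J\subset\{1,\dots,d\}$, the term $f_J\in\mathcal H^{\otimes|J|}$ depends on the coordinates in $J$, and $\operatorname{Var}(f)=\sum_J\|f_J\|^2$.

If $J\ne J'$, then integrating out the trajectory of a coordinate in their symmetric difference shows that $f_J(X_s)$ and $f_{J'}(X_t)$ are uncorrelated. Hence
$$\frac1T\operatorname{Var}\int_0^Tf(X_t)\,dt=\sum_J2\int_0^T\Big(1-\frac tT\Big)\langle f_J,C(t)^{\otimes|J|}f_J\rangle\,dt .$$
Suppose that $\kappa_1$ and $\kappa_2$ are finite. By Proposition 1, a term with $|J|=1$ converges to a limit that is at most $2\kappa_1\|f_J\|^2$. By Lemma 1 and dominated convergence, any other term converges to a limit that is at most $2\kappa_2\|f_J\|^2$. Thus $\sigma_f^2\le2\max(\kappa_1,\kappa_2)\operatorname{Var}(f)$.

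Conversely, the supremum of $\sigma_f^2/\operatorname{Var}(f)$ over functions of $x_1$ is $2\kappa_1$. By (3) and monotone convergence, its supremum over positive unit tensors in $(x_1,x_2)$ is $2\kappa_2$. Both statements hold whether or not the constants are finite. ∎

**Remark 1.** The identity $\mathcal E_d=\mathcal E_2$ uses only that the coordinates are independent copies of a stationary process, so it applies equally to other samplers. For a reversible Markov process in continuous time with spectral gap $\lambda$, the two constants are $1/\lambda$ and $1/(2\lambda)$, and one coordinate suffices. Example 2 shows that for the Zig-Zag process two may be needed.

### 3.2 A Lyapunov criterion

The constant $\kappa_2$ concerns a two-dimensional process, for which we have no variance formula. It can nevertheless be bounded by a computation in dimension one.

**Proposition 2.** *Let $H(u,w)$ be a bounded quadratic form on $\mathcal H\times L^2(\rho)$ with $H(0,w)\ge0$ for all $w$. Let $A$ be a quadratic form on $\mathcal H$ with $c_-\|g\|^2\le A(g)\le c_+\|g\|^2$, where $0<c_-\le c_+<\infty$. Suppose that for all $g\in\mathcal C$ and $t\ge0$,*
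$$H(g,0)\le\kappa A(g),\qquad-\frac d{dt}H(u_t,w_t)\ge A(u_t).$$
*Then $\kappa_2\le\kappa$.*

*Proof.* For $g\in\mathcal C$ we have
$$\int_0^TA(u_t)\,dt\le\kappa A(g)-H(u_T,w_T).$$
The right side is bounded in $T$ by (1), so $\|u_T\|\to0$ along a sequence $T\to\infty$. Also $H(u_T,w_T)\ge H(0,w_T)-O(\|u_T\|)$. It follows that
$$\int_0^\infty A(C(t)g)\,dt\le\kappa A(g).$$
This extends to all $g\in\mathcal H$ by Fatou's lemma.

Put $W=C(t_1)\cdots C(t_N)$. Iteration gives
$$\int_{[0,\infty)^N}\|Wg\|^2\,dt_1\cdots dt_N\le\frac{c_+}{c_-}\kappa^N\|g\|^2 .$$
The same bound holds for $W^*$, which is the product in reverse order.

Let $\Phi_T=\int_0^TC(t)^{\otimes2}dt$, a bounded self-adjoint operator. Let $f=\sum a_ih_i\otimes h_i$ be a positive unit tensor and let $N$ be even. By Jensen's inequality for the spectral measure of $f$, and since $2a_ia_k\le a_i^2+a_k^2$,
$$\langle f,\Phi_Tf\rangle^N\le\langle f,\Phi_T^Nf\rangle=\int_{[0,T]^N}\sum_{i,k}a_ia_k\langle h_i,Wh_k\rangle^2\le\sum_i\frac{a_i^2}2\int_{[0,T]^N}\big(\|Wh_i\|^2+\|W^*h_i\|^2\big)\le\frac{c_+}{c_-}\kappa^N .$$
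Take $N$-th roots, let $N\to\infty$, and then let $T\to\infty$. ∎

We shall use functionals of the form
$$H_0(u,w)=\rho\Big(s\,(u^2+w^2)+2m\,uw+n\,\big(\tfrac12r\psi_u^2-\psi_uw\big)\Big),\tag{4}$$
where $s,m,n$ are bounded Lipschitz functions of $x$. If $\kappa_1<\infty$, then $H_0$ is bounded by Proposition 1.

**Lemma 2.** *Along solutions of (1),*
$$-\dot H_0=\rho\Big((2rs+m'+U'm-n)\,w^2+2(s'+rm)\,uw+(n+m'-U'm)\,u^2-n'u\psi\Big).$$

The computation is given in Appendix A.2. Constant multipliers already give a useful bound when $r$ stays away from zero.

**Corollary 1.** *If $r\ge\varepsilon>0$, then $\kappa_2\le\dfrac1{2\varepsilon}+\dfrac{\kappa_1}2$.*

*Proof.* We may assume $\kappa_1<\infty$. Take $s=1/(2\varepsilon)$, $m=0$ and $n=1$. Then $-\dot H_0\ge\|u\|^2$, and Proposition 2 applies with $A(g)=\|g\|^2$. ∎

## 4. The Gaussian distribution

In this section $\rho$ is the standard Gaussian density and $\gamma=0$. Thus $U'=x$, $r=|x|$, $\bar r=\sqrt{2/\pi}$ and $N_S=1/\sqrt{2\pi}$. For compactly supported $\psi\in W^{1,2}$, integration by parts gives
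$$\|\partial^*\psi\|^2=\|\psi'\|^2+\|\psi\|^2 .\tag{5}$$

Corollary 1 is of no use here, because $r$ vanishes at the mode. We use the multiplier $m$ to express that the process passes through the mode rather than staying there. For $0\le x\le2.4$ let
$$
\begin{aligned}
m&=\tfrac15x(12-5x)^2,\\
s&=24-9.6x^3+6x^4-x^5,\\
n&=28.8+43.8x^2-24x^3-14.2x^4+12x^5-2x^6 .
\end{aligned}\tag{6}
$$
All these decimals are exact. The functions are chosen so that $s'=-xm$ and $n=2xs+m'+xm$. Extend them continuously by constants to $x\ge2.4$, and then to $\mathbb R$ with $m$ odd and $s,n$ even. Since $m(2.4)=m'(2.4)=0$, on all of $\mathbb R$ we have
$$s'+rm=0,\qquad2rs+m'+xm-n\ge0 .\tag{7}$$
Moreover $s\ge s(2.4)>10$. On $[0,2.4]$ this gives $n\ge20x+m'=28.8-28x+15x^2>0$, so $n$ is positive everywhere.

**Lemma 3.** *Let $D=n+m'-xm-\frac45s$. For compactly supported $\psi\in W^{1,2}$ and $u=\partial^*\psi$,*
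$$\rho\big(Du^2-n'u\psi-\tfrac25n|x|\psi^2\big)\ge12\|\psi'\|^2-\tfrac92\|\psi\|^2 .$$

The proof is given in Appendix B. The right side is negative on constants, and the next lemma makes up for this.

**Lemma 4.** *For compactly supported $\psi\in W^{1,2}$, let $\ell_0=\rho(\psi)$ and $\ell_1=\rho(|x|\psi)$. Then*
$$12\|\psi'\|^2-\tfrac92\|\psi\|^2+50\,\ell_0\ell_1-20(\ell_0^2+\ell_1^2)\ge0 .$$

*Proof.* Write $\psi=\ell_0+\psi_{\rm o}+\psi_{\rm e}$, with $\psi_{\rm o}$ odd and $\psi_{\rm e}$ even and centred. The Hermite expansion gives $\|\psi'\|^2\ge\|\psi_{\rm o}\|^2+2\|\psi_{\rm e}\|^2$. Hence
$$12\|\psi'\|^2-\tfrac92\|\psi\|^2\ge-\tfrac92\ell_0^2+\tfrac{39}2\|\psi_{\rm e}\|^2 .$$
Also $\ell_1=\bar r\ell_0+\xi$, where $\xi=\langle|x|-\bar r,\psi_{\rm e}\rangle$ satisfies $\xi^2\le(1-\bar r^2)\|\psi_{\rm e}\|^2$. The expression in the lemma is therefore at least
$$\big(50\bar r-20\bar r^2-24.5\big)\ell_0^2+(50-40\bar r)\,\ell_0\xi+\Big(\frac{19.5}{1-\bar r^2}-20\Big)\xi^2 .$$
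Since $\bar r=0.79788\ldots$, this is at least $2.6\,\ell_0^2-18.1\,|\ell_0\xi|+33\,\xi^2$. That form is non-negative because $18.1^2<4\cdot2.6\cdot33$. ∎

**Theorem 2 (The Zig-Zag process beats independent sampling).** *Consider the canonical Zig-Zag process for the standard Gaussian distribution on $\mathbb R^d$. For every $d\ge1$ and every square integrable $f$, the limit in (2) exists and*
$$\sigma_f^2\le\tfrac52\operatorname{Var}(f).$$
*Moreover,*
$$1<\frac{2\sqrt{2\pi}}5\le\mathcal E_d\le\frac{3\pi}8\quad\text{for all }d,\qquad\text{and}\qquad\mathcal E_1\ge\frac{7\sqrt{2\pi}}{16}>1.09 .$$

*Proof.* The upper bound comes from $f=x_1^3$, which has $\operatorname{Var}(f)=15$, $\psi_f=x_1^2+2$ and $\sigma_f^2=40\bar r$, as computed in [4]. For the other statements, by Proposition 1 and Theorem 1 it suffices to prove $\kappa_1\le8/7$ and $\kappa_2\le5/4$.

*The bound on $\kappa_1$.* Let $g\in\mathcal C$, $\psi=\psi_g$ and $\chi=x/(1+|x|)$. Expanding $\|\psi'-\chi\psi\|^2\ge0$ and using (5) gives
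$$\|g\|^2\ge\rho\big((1+x\chi-\chi'-\chi^2)\psi^2\big).$$
The weight is even, and for $x\ge0$ it equals
$$\frac{x(2+x+x^2)}{(1+x)^2}=\frac78x+\frac{x(x-3)^2}{8(1+x)^2}\ge\frac78x .$$
Thus $\kappa_1\le8/7$.

*The bound on $\kappa_2$.* With $H_0$ given by (4) and (6), put
$$H(u,w)=H_0(u,w)+25(\ell_0^2+b^2),\qquad\ell_0=\rho(\psi_u),\quad\ell_1=\rho(|x|\psi_u),\quad b=\ell_1-\rho(w).$$
Let
$$A(u)=\tfrac45H(u,0)=\rho\big(\tfrac45su^2+\tfrac25n|x|\psi_u^2\big)+20(\ell_0^2+\ell_1^2).$$
Both forms are bounded, $H(0,w)\ge0$, and $A(u)\ge8\|u\|^2$.

By (1) we have $\dot\ell_0=-\rho(w)=b-\ell_1$ and
$$\dot b=-\rho(u')=-\langle x,\partial^*\psi\rangle=-\ell_0 .$$
Therefore $\frac d{dt}(\ell_0^2+b^2)=-2\ell_0\ell_1$. Together with Lemma 2 and (7), this gives
$$-\dot H-A(u)\ge\rho\big(Du^2-n'u\psi-\tfrac25n|x|\psi^2\big)+50\,\ell_0\ell_1-20(\ell_0^2+\ell_1^2).$$
The right side is non-negative by Lemmas 3 and 4. Proposition 2 now yields $\kappa_2\le5/4$. ∎

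**Remark 2.** The theorem places $\mathcal E_d$ between $1.002$ and $1.179$ in all dimensions. The constant $5/2$ was chosen as a simple number below $\sqrt{2\pi}$, and we do not claim that it is optimal. We do not know whether $\mathcal E_2=\mathcal E_1$ for the Gaussian distribution. Any non-degenerate Gaussian target is covered by running the process in whitened coordinates.

## 5. A trade-off between dimension one and higher dimensions

Let $M=\sup\rho$. It is convenient to use the variable $y=F(x)$, where $F$ is the distribution function of $\rho$. Put
$$I=\rho\circ F^{-1},\qquad\Gamma=(\rho\psi_g)\circ F^{-1}.$$
The map $g\mapsto\Gamma$ is a bijection from $\mathcal H$ to $W_0^{1,2}(0,1)$. Since $I'=-U'\circ F^{-1}$,
$$\|g\|^2=\int_0^1\Gamma'^2\,dy,\qquad\|\psi_g\|^2=\int_0^1\frac{\Gamma^2}{I^2}\,dy,\qquad\rho(|U'|\psi_g^2)=\int_0^1\Gamma^2\,\Big|\Big(\frac1I\Big)'\Big|\,dy .\tag{8}$$
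We shall use Hardy's inequality $\int_0^a\Gamma^2y^{-2}dy\le4\int_0^a\Gamma'^2dy$, and its mirror image at $y=1$.

### 5.1 The inequality

By [4, Section 3.2.3], $2\|\psi_g\|^2$ is the asymptotic variance of $g$ for the overdamped Langevin diffusion. The next lemma therefore limits how far the Zig-Zag process can improve on that diffusion for functions of one and of two coordinates simultaneously.

**Lemma 5.** *If $\kappa_1$ and $\kappa_2$ are finite, then $\kappa_1\kappa_2\ge\kappa_0/2$.*

The proof is given in Appendix A.3.

**Theorem 3 (Sharp trade-off).** *For every $\rho$ and $\gamma$ satisfying Assumption 1 and every $d\ge2$,*
$$\mathcal E_1\,\mathcal E_d\le\frac{\pi^2}2 .$$
*In particular $\mathcal E_d\le\pi/\sqrt2$. The constant $\pi^2/2$ cannot be lowered, even for symmetric log-concave $\rho$ and constant $\gamma$.*

*Proof.* Since $\kappa_1>0$, the number $\mathcal E_1$ is finite. If $\kappa_1$ or $\kappa_2$ is infinite, then $\mathcal E_d=0$ and there is nothing to prove.

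Otherwise note that $\bar r\ge\int|\rho'|\,dx\ge2M$. Taking $\Gamma=\sin(\pi y)$ in (8) gives $\kappa_0\ge(\pi M)^{-2}$. By Proposition 1, Theorem 1 and Lemma 5,
$$\mathcal E_1\mathcal E_d\le\frac1{\bar r^2\kappa_1\kappa_2}\le\frac2{4M^2\kappa_0}\le\frac{\pi^2}2 .$$
The second claim follows from $\mathcal E_d\le\mathcal E_1$. Optimality is proved in Example 2. ∎

### 5.2 Examples

Suppose that $U$ is convex and $2\gamma\equiv\varepsilon\ge0$, so that $\bar r=2M+\varepsilon$. Then $I$ is concave and attains its maximum $M$ at some $y_0\in(0,1)$. Let $R=1/I-1/M$ and
$$\delta=\max\Big(\sup_{y\le y_0}yR(y),\ \sup_{y\ge y_0}(1-y)R(y)\Big).$$
For $g\in\mathcal C$, integration by parts, Cauchy–Schwarz and Hardy's inequality give
$$\int_0^{y_0}\Gamma^2|R'|\,dy=2\int_0^{y_0}\Gamma\Gamma'R\,dy\le4\delta\int_0^{y_0}\Gamma'^2\,dy ,$$
and likewise on $[y_0,1]$. Next write $\Gamma/I=\Gamma/M+\Gamma R$, and apply Wirtinger's inequality to the first term and Hardy's to the second. By (8) we obtain
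$$\kappa_1\le4\delta+\varepsilon\kappa_0,\qquad\sqrt{\kappa_0}\le\frac1{\pi M}+2\delta .\tag{9}$$

**Example 1 (Log-concave targets).** By concavity, $I(y)\ge My$ for $y\le y_0$ and $I(y)\ge M(1-y)$ for $y\ge y_0$. Thus $\delta\le1/M$, and Hardy's inequality gives $\kappa_0\le4/M^2$. For the canonical rates, (9) yields
$$\mathcal E_1\ge\tfrac18 .$$
So eight switches are always worth at least one independent sample.

This constant is optimal. Take $U=x+k(x^-)^2+\text{const}$ with $k>0$. Then $I(y)=1-y$ near $y=1$. The constant $4$ in Hardy's inequality is sharp on every neighbourhood of the endpoint, so $\kappa_1\ge4$. Also $M\ge\rho(0)\to1$ as $k\to\infty$.

Now take $\gamma\equiv M/8$ for a general log-concave $\rho$. Then $\bar r=9M/4$ and $\kappa_1\le5/M$, and Corollary 1 gives $\kappa_2\le9/(2M)$. Hence $\mathcal E_d\ge4/45$ in every dimension.

**Example 2 (Nearly uniform targets).** Let $U=|x|^\nu+\text{const}$ and let $\nu\to\infty$. Then $M\to1/2$, and $I\to1/2$ locally uniformly on $(0,1)$. By concavity $y/I(y)$ is non-decreasing, so for each small $a>0$,
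$$\sup_{y\le a}yR(y)\le a/I(a)\to2a .$$
Together with symmetry, this shows that $\delta\to0$.

For the canonical rates, (9) and the inequality of Theorem 3 give
$$\mathcal E_1\to\infty\qquad\text{and}\qquad\mathcal E_d\to0\quad(d\ge2).$$
For $2\gamma\equiv\varepsilon\in(0,1]$, on the other hand, (9) and Corollary 1 give
$$\bar r\to1+\varepsilon,\qquad\limsup\kappa_1\le\frac{4\varepsilon}{\pi^2},\qquad\limsup\,\max(\kappa_1,\kappa_2)\le\frac1{2\varepsilon}+\frac{2\varepsilon}{\pi^2}.$$
Therefore
$$\liminf_{\nu\to\infty}\mathcal E_1\mathcal E_d\ge\frac{\pi^2/2}{(1+\varepsilon)^2(1+4\varepsilon^2/\pi^2)} .$$
Letting $\varepsilon\to0$ proves the optimality claimed in Theorem 3.

With $\varepsilon=1$ we find $\liminf\mathcal E_d\ge(1+4/\pi^2)^{-1}>0.7$. In dimension one, excess switching increases both the cost and the asymptotic variance of every observable [4]; see also [2]. This example shows that in every dimension $d\ge2$ it can improve the worst-case efficiency by an arbitrarily large factor.

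## Appendix A

### A.1 Proof of Proposition 1

Let $g\in\mathcal C$, and put $v(x)=\int_0^xr\psi_g\,dy$ and $\phi=v+\theta\psi_g$. Then $\phi$ is bounded and $L\phi=-g$. As in [4],
$$\phi(X_T,\Theta_T)-\phi(X_0,\Theta_0)+\int_0^Tg(X_t)\,dt$$
is a martingale with jumps $\pm2\psi_g$ and second moment $2T\rho(r\psi_g^2)$. Hence
$$\Big|\Big(\operatorname{Var}\int_0^Tg(X_t)\,dt\Big)^{1/2}-\big(2T\rho(r\psi_g^2)\big)^{1/2}\Big|\le2\big(\operatorname{Var}(v)+\|\psi_g\|^2\big)^{1/2}.\tag{10}$$
This proves the variance formula on $\mathcal C$, and it settles the case $\kappa_1=\infty$.

Suppose $\kappa_1<\infty$. Given $0<a\le1/2$, let $\Gamma$ be the piecewise linear function that vanishes at $0$ and $1$ and equals $1$ on $[a,1/2]$. Then (8) gives
$$\frac1{I(a)}-\frac1{I(1/2)}\le\kappa_1\Big(\frac1a+2\Big).$$
The same argument applies near $1$, so $\min(y,1-y)/I(y)$ is bounded. Hardy's inequality and (8) now give $\kappa_0<\infty$.

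For $h\in\mathcal C$ we have $\langle v,h\rangle=\rho(r\psi_g\psi_h)\le\kappa_1\|g\|\|h\|$, so $\operatorname{Var}(v)\le\kappa_1^2\|g\|^2$. The right side of (10) may thus be replaced by $2(\kappa_1^2+\kappa_0)^{1/2}\|g\|$. The resulting inequality extends by continuity to all $g\in\mathcal H$. Divide it by $\sqrt T$ and let $T\to\infty$. ∎

### A.2 Proof of Lemma 2

Using (1) and integrating by parts,
$$
\begin{aligned}
\frac d{dt}\rho\big(s(u^2+w^2)\big)&=-2\rho\big(s\,\partial^*(uw)+rsw^2\big)=-2\rho\big(s'uw+rsw^2\big),\\
\frac d{dt}\rho(2m\,uw)&=\rho\big(m(u^2+w^2)'-2U'mw^2-2rm\,uw\big)\\
&=-\rho\big((m'-U'm)u^2+(m'+U'm)w^2+2rm\,uw\big),\\
\frac d{dt}\rho\big(n(\tfrac12r\psi^2-\psi w)\big)&=\rho\big(nw^2-n\psi u'\big)=\rho\big(nw^2-nu^2+n'u\psi\big).
\end{aligned}
$$
The last step uses $\partial^*(n\psi)=nu-n'\psi$. Adding the three identities proves the lemma. ∎

### A.3 Proof of Lemma 5

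Define positive self-adjoint operators $G_0,G_1$ on $\mathcal H$ by
$$\langle h,G_0g\rangle=\rho(\psi_h\psi_g),\qquad\langle h,G_1g\rangle=\rho(r\psi_h\psi_g).$$
Their norms are $\kappa_0$ and $\kappa_1$, and $\kappa_0<\infty$ by Proposition 1. Let $0<\varepsilon<\kappa_0$. Since $\kappa_0$ is in the spectrum of $G_0$ and $\mathcal C$ is dense, there is a unit vector $g\in\mathcal C$ with $\|G_0g-\kappa_0g\|\le\varepsilon$.

For the solution of (1) started at $g$, put
$$z=\langle g,u_t\rangle,\qquad z_0=\langle G_0g,u_t\rangle,\qquad z_1=\langle G_1g,u_t\rangle,\qquad Y=z_1-\langle\psi_g,w_t\rangle .$$
Since $z_0=\langle\psi_g,\psi_t\rangle$ and $z_1=\langle r\psi_g,\psi_t\rangle$, equation (1) gives
$$\dot z_0=Y-z_1,\qquad\dot Y=-z .$$

By Lemma 1, the self-adjoint operator $\Phi_T=\int_0^TC(t)^{\otimes2}dt$ has norm at most $\kappa_2$. For any $h\in\mathcal H$ it follows that
$$\int_0^\infty\langle h,u_t\rangle^2dt=\lim_{T\to\infty}\langle h\otimes h,\Phi_T(g\otimes g)\rangle\le\kappa_2\|h\|^2 .\tag{11}$$
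In particular $z,z_0,z_1\in L^2(0,\infty)$. We also have $|z_0|\le\kappa_0$, $|Y|\le\kappa_1+\sqrt{\kappa_0}$, and
$$\int_0^TY^2dt=\big[Yz_0\big]_0^T+\int_0^T(zz_0+Yz_1)\,dt .$$
Using $Yz_1\le\frac12(Y^2+z_1^2)$, we conclude that $\|Y\|_{L^2(0,\infty)}\le K$, where $K$ depends only on $\kappa_0,\kappa_1,\kappa_2$.

Finally,
$$\frac12\frac d{dt}\big(z_0^2+\kappa_0Y^2\big)=-z_0z_1+Y(z_0-\kappa_0z).$$
The function $z_0^2+\kappa_0Y^2$ is integrable, so it tends to zero along a sequence of times. Integrate the last identity along this sequence, and apply (11) with $h=G_0g$, $h=G_1g$ and $h=G_0g-\kappa_0g$. Since $z_0(0)\ge\kappa_0-\varepsilon$, this gives
$$\tfrac12(\kappa_0-\varepsilon)^2\le\int_0^\infty\big(z_0z_1-Y(z_0-\kappa_0z)\big)\,dt\le\kappa_0\kappa_1\kappa_2+K\sqrt{\kappa_2}\,\varepsilon .$$
Let $\varepsilon\to0$ and divide by $\kappa_0$. ∎

## Appendix B. Proof of Lemma 3

For any Lipschitz function $p$, integration by parts gives $\rho\big((p'+xp)\psi^2-2p\,u\psi\big)=0$. By (5), the right side in Lemma 3 equals $12\|u\|^2-16.5\|\psi\|^2$. It therefore suffices to find an odd Lipschitz function $p$ such that
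$$(D-12)\,u^2-(n'+2p)\,u\psi+\big(p'+xp-\tfrac25n|x|+16.5\big)\psi^2\ge0\tag{12}$$
for almost all $x$ and all real numbers $u,\psi$. By symmetry we may take $x\ge0$.

On $[0,2.4]$ put
$$\omega=(1.2-x)^+,\qquad q=7.5\,x\omega,\qquad p=x(D-12)-\tfrac12n'+q ,$$
and let $p(x)=p(2.4)$ for $x\ge2.4$. Since $p(0)=0$, the odd extension of $p$ is Lipschitz.

**The range $x>2.4$.** Here $m=n'=p'=0$, and the remaining functions have the exact constant values
$$s=10.72896,\qquad n=51.499008,\qquad D=42.91584,\qquad p=51.469056 .$$
The left side of (12) is at least $30.9\,u^2-103\,|u\psi|+90.5\,\psi^2$. This is non-negative because $51.5^2<30.9\cdot90.5$.

**The range $0\le x\le2.4$.** From (6),
$$D=38.4-48x+30x^2+7.68x^3-24x^4+12.8x^5-2x^6 .$$
The function $V:=(xD)'-\frac12(n''+xn')-\frac25xn$ is
$$V=-5.4-35.52x+131.4x^2-70.8x^3-52x^4+52.48x^5-12.8x^6+0.8x^7 .$$
Substitute $u=x\psi-\zeta$. The left side of (12) becomes
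$$(D-12)\zeta^2+2q\,\zeta\psi+(V+4.5+q'-xq)\psi^2=B_1\zeta^2+\omega\,(3\zeta+2.5x\psi)^2+B_2\psi^2,$$
where
$$B_1=D-12-9\omega,\qquad B_2=V+4.5+q'-13.75\,x^2\omega .$$
Here $q'=9-15x$ for $x<1.2$, and $q'=0$ for $x>1.2$. It remains to show that $B_1$ and $B_2$ are non-negative.

Divide $[0,2.4]$ into four intervals $(a,a+0.6)$. On each of them $B_1$ is a polynomial of degree $N=6$ and $B_2$ is a polynomial of degree $N=7$. If $B(a+0.6t)=\sum_{i=0}^Nc_it^i$, then
$$B(a+0.6t)=\sum_{k=0}^Nb_k\binom Nkt^k(1-t)^{N-k},\qquad b_k=\sum_{i=0}^k\binom ki\binom Ni^{-1}c_i .$$
The Bernstein coefficients $b_k$ are rational numbers. They are listed below, rounded down to one decimal place.

| | interval | $b_0$ | $b_1$ | $b_2$ | $b_3$ | $b_4$ | $b_5$ | $b_6$ | $b_7$ |
|---|---|---|---|---|---|---|---|---|---|
| $B_1$ | $(0,\,0.6)$ | 15.6 | 11.7 | 8.5 | 6.1 | 4.4 | 3.2 | 2.4 | |
| $B_1$ | $(0.6,\,1.2)$ | 2.4 | 1.6 | 1.2 | 1.0 | 0.9 | 1.0 | 1.3 | |
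| $B_1$ | $(1.2,\,1.8)$ | 1.3 | 0.7 | 0.4 | 0.3 | 0.7 | 1.9 | 3.8 | |
| $B_1$ | $(1.8,\,2.4)$ | 3.8 | 5.8 | 8.7 | 12.6 | 17.7 | 23.9 | 30.9 | |
| $B_2$ | $(0,\,0.6)$ | 8.1 | 3.7 | 1.4 | 0.6 | 0.9 | 1.8 | 2.8 | 3.5 |
| $B_2$ | $(0.6,\,1.2)$ | 3.5 | 4.3 | 4.9 | 5.1 | 4.7 | 3.8 | 2.6 | 1.7 |
| $B_2$ | $(1.2,\,1.8)$ | 10.7 | 9.4 | 7.6 | 5.8 | 4.4 | 3.9 | 4.8 | 7.3 |
| $B_2$ | $(1.8,\,2.4)$ | 7.3 | 9.9 | 14.2 | 20.6 | 29.3 | 40.2 | 52.8 | 66.3 |

All entries are positive, so $B_1$ and $B_2$ are positive on each interval. This proves (12) and the lemma. ∎
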